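\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Universal summarization: the exact average loss, and the minimax regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the summarization model of Graves, Ning and Basu, a user is shown $j$ of the $v$ binary entries of a report, and the summarizer must learn from $n$ reports which entries to show. Their main theorem gives the minimum semantic loss, averaged uniformly over all report distributions, to within $O(\log n/\sqrt n)$. We determine this minimum exactly, and show that it converges to its limit at the sharp rate $1/n$.

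Our main result removes the average. For $v\ge\max\{(2+\epsilon)j,\,2j+2\}$, the minimax regret over all distributions and all bounded semantic weights is of order
\[
\min\Big\{1,\sqrt{\tfrac1n\big[\tbinom vj+\tbinom v{j-1}\ln v\big]}\Big\},
\]
with constants depending only on $\epsilon$. For fixed $j$, order $v^j$ reports are therefore necessary and sufficient for a small constant regret. The earlier summarizer can require more than $2^{v-j-3}$.
\end{abstract}

\section{Introduction}

Suppose that a data center issues the status report on the left, and that its operator has time for only the two lines on the right.
\begin{center}
\begin{tabular}{l|c}
Alarm & \\ \hline
Power failure & \checkmark\\
Fans stopped & \checkmark\\
Network down & \checkmark\\
Door open & \\
Disk full & \checkmark
\end{tabular}
\qquad\qquad
\begin{tabular}{l|c}
Alarm & \\ \hline
Power failure & \checkmark\\
Disk full & \checkmark
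\end{tabular}
\end{center}
This is a good summary if power failures at the site usually stop both the fans and the network. If the network normally survives on batteries, it is misleading. The operator knows which is the case, but a newly installed summarizer has to find out from past reports. We ask how many it needs.

Graves, Ning and Basu~\cite{GNB} gave a model for this problem. For an unknown report distribution, they average the loss uniformly over all distributions. Their main result~\cite[Theorem~8]{GNB} approximates the least such average, with an error bound of order $\log n/\sqrt n$ for $n$ reports, and yields an asymptotically optimal summarizer. We first replace the approximation by an identity. We then show that being optimal on average is compatible with failing on a two-point distribution for exponentially many reports. This leads to our main result, a guarantee for every distribution with the optimal dependence on the report length $v$, the summary length $j$, and $n$.

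Among later treatments of summarization, Arda and Yener~\cite{AY} define a rate-distortion function, and Guo and Spiess~\cite{GS} study which features to highlight for a human decision maker. We know of no improvement of the universal result of~\cite{GNB}. The nearest statistical work concerns the estimation of conditional averages~\cite{BDFM,TH,Bressan}. Uniform deviation bounds such as those in~\cite{BDFM,TH}, combined with a count of the possible summaries, give a sufficient number of reports of about $2^j\binom vj$, up to logarithms. This turns out to be too large by a factor exponential in $j$.

Our upper bound builds on two ideas from the study of codes in which every word is identified by $j$ of its coordinates. Samei, Semukhin, Yang and Zilles~\cite{SSYZ} bound the size of such a code by the dimension of a space of polynomials. Cohen, Randriam and Z\'emor~\cite{CRZ} bound it by projecting onto a random set of coordinates. We need versions for arbitrary probability distributions, and must also control how many rare summaries one report can have. For the latter we use the Kruskal--Katona theorem. The lower bounds apply the standard method of Assouad (see~\cite[Chapter~2]{Tsy}) to two constructions, both starting from the constant-weight code that serves as the basic example in~\cite{CRZ}.

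\section{Notation}

Let $[v]=\{1,\dots,v\}$ and $\cX=\{0,1\}^v$, with each element of $\cX$ identified with a subset of $[v]$. Throughout, $1\le j<v$ and
\[
K=2^v,\qquad M=\binom vj,\qquad \binom m{\le j}=\sum_{i=0}^j\binom mi,\qquad \Phi=\binom v{\le j}.
\]
The letter $S$ always denotes a $j$-element subset of $[v]$. For $\nu:\cX\to[0,\infty)$ and $\cW\subseteq\cX$ we write $\nu(\cW)=\sum_{z\in\cW}\nu(z)$. Sums weighted by a distribution run over its support.

Given $x^n=(x(1),\dots,x(n))\in\cX^n$, let $t(z)$ be the number of occurrences of $z$, and let $t+1$ be the function $z\mapsto t(z)+1$. The set of possible count vectors is $\mathcal P_n$, and the set of sequences with counts $t$ is $\mathcal T_t$. Thus
\[
|\mathcal P_n|=\binom{n+K-1}{K-1},\qquad |\mathcal T_t|=\frac{n!}{\prod_z t(z)!}.
\]
Relative entropy, in nats, is $D(\cdot\|\cdot)$. The letter $c$ stands for a positive absolute constant that may change between occurrences.

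\section{System Model and Justification}

The model is that of~\cite{GNB}. Reports $X(1),\dots,X(n)$ are independent with distribution $p$ on $\cX$. The first is the \emph{current report} and the rest are the \emph{history}. A \emph{summarizer} $s$ uses all of them, and possibly private randomness, to select a $j$-element set $\hat S$. It then displays the entries of $X(1)$ in $\hat S$. If the report is $x$ and $S$ is selected, the user conditions $p$ on the \emph{cell}
\[
\cC(x,S)=\{z\in\cX: z_i=x_i\text{ for all }i\in S\}.
\]

The \emph{semantic weight} $u(x,\cW)\ge0$ is the importance of conveying that $x\in\cW$, and it is zero when $x\notin\cW$. The weights are known to the summarizer. We scale them so that $\sum_{\cW}u(x,\cW)\le1$ for every $x$. The simplest example is given by the \emph{identification weights}, where $u(x,\{x\})=1$ and all other weights vanish.

Each $\cW$ is charged the variational distance from the user's belief to the nearest distribution supported on $\cW$. This distance is $1-p(\cW\mid\cC(x,S))$~\cite[Lemma~4]{GNB}. To sum these charges, put
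\[
d(x,z)=\sum_{\cW\not\ni z}u(x,\cW),
\]
so that $0\le d\le1$ and $d(x,x)=0$. For $\nu:\cX\to[0,\infty)$ with $\nu(x)>0$, put
\[
L_\nu(x,S)=\frac{\sum_{z\in\cC(x,S)}\nu(z)d(x,z)}{\nu(\cC(x,S))}
=\sum_{\cW}u(x,\cW)\left(1-\frac{\nu(\cW\cap\cC(x,S))}{\nu(\cC(x,S))}\right),
\]
and $F_\nu(x)=\min_S L_\nu(x,S)$.

\begin{define}
The \emph{semantic loss} of $s$ is $\ell_p(s)=\E L_p(X(1),\hat S)$. Its least value when $p$ is known is $\ell_p^*=\sum_xp(x)F_p(x)$.
\end{define}

\subsection{Universal summarization}

A universal summarizer may not depend on $p$. The criterion used in~\cite{GNB} is the following.

\begin{define}
With $P$ uniform on the simplex of distributions on $\cX$, the \emph{minimum uniform average semantic loss} for $n$ reports is $\bar\ell_n=\min_s\E\ell_P(s)$. We also write $\bar\ell_\infty=\E\ell_P^*$.
\end{define}

When $v$ is large and $j$ is small, any $j$ entries are nearly independent under a typical $P$. The average thus gives little weight to sources like the one in the introduction, where one event implies several others. A criterion that covers these sources is the worst case.

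\begin{define}
The \emph{regret} of $s$ at $p$ is $\ell_p(s)-\ell_p^*$. The \emph{minimax regret} is
\[
R_n(v,j)=\sup_u\,\inf_s\,\sup_p\,[\ell_p(s)-\ell_p^*].
\]
\end{define}

\section{Results}

Two summarizers will be used. The \emph{add-one summarizer} selects an $S$ minimizing $L_{t+1}(x(1),S)$, and the \emph{empirical summarizer} selects an $S$ minimizing $L_t(x(1),S)$. Ties are broken arbitrarily. The counts include the current report, so no denominator vanishes.

We begin with the uniform average.

\begin{theorem}\label{thm:avg}
For every $n\ge1$ and all weights, the add-one summarizer attains $\bar\ell_n$, and
\begin{equation}\label{eq:exact}
\bar\ell_n=\sum_{x^n\in\cX^n}\frac{F_{t+1}(x(1))}{|\mathcal T_t||\mathcal P_n|}
=\frac1{|\mathcal P_n|}\sum_{t\in\mathcal P_n}\sum_{x}\frac{t(x)}nF_{t+1}(x).
\end{equation}
Moreover,
\begin{equation}\label{eq:rate}
0\le\bar\ell_n-\bar\ell_\infty\le\frac{2^{v-j+1}\Phi}{n}.
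\end{equation}
For the identification weights, $\liminf_{n\to\infty} n(\bar\ell_n-\bar\ell_\infty)>0$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:avg}.

Identity~\eqref{eq:exact} comes from a classical property of the Dirichlet distribution, and it removes the error term of~\cite[Theorem~8]{GNB}.\footnote{Our summaries are extractive, as stipulated in the introduction of~\cite{GNB}. If false entries may also be displayed, \eqref{eq:exact} and its proof remain valid with the minimum taken over all $2^jM$ cells.} In the present notation, that theorem approximates the ratio $(t+1)(\cW\cap\cC)/(t+1)(\cC)$ by
\begin{equation}\label{eq:old}
\frac{n+K+1}{n+K}\cdot\frac{(t+1)(\cW\cap\cC)}{(t+1)(\cC)+1},
\end{equation}
and its summarizer minimizes the resulting expression. Both rules place $2^{v-j}$ fictitious reports in every cell, and these can overwhelm the real ones.

\begin{lemma}\label{lem:fail}
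There are weights and a distribution on two reports for which the add-one summarizer and the summarizer of~\cite{GNB} both have regret $1/4$ whenever $n\le2^{v-j-3}$.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:fail}.

The number of reports actually needed is governed by
\[
\kappa=\binom vj+\binom v{j-1}\ln v .
\]

\begin{theorem}\label{thm:main}
The following hold for every $n\ge1$.
\begin{enumerate}
\item[(a)] If $v\ge(2+\epsilon)j$ with $0<\epsilon\le1$, then for all weights and every $p$, the regret of the empirical summarizer is at most $(60/\epsilon)\sqrt{\kappa/n}$.
\item[(b)] If $v\ge2j+2$, then $R_n(v,j)\ge c\min\{1,\sqrt{\kappa/n}\}$.
\end{enumerate}
Under both conditions, $R_n(v,j)$ is therefore of order $\min\{1,\sqrt{\kappa/n}\}$, with constants depending only on $\epsilon$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:main}.

In this range, a small regret $\delta$ is attainable with order $\kappa/\delta^2$ reports and no fewer. For fixed $j$ this is $\Theta(v^j/\delta^2)$. For $j=\lfloor\alpha v\rfloor$ with $0<\alpha<1/2$ it is $\Theta(\binom vj\ln v/\delta^2)$.

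The two terms of $\kappa$ have different sources. A distribution can have about $\binom vj$ reports that each pose a separate choice between two summaries. It can also have about $\binom v{j-1}$ reports for which $j-1$ entries are forced and the last must be chosen among about $v$ candidates. The second difficulty dominates once $j$ exceeds the order of $v/\ln v$.

The same arguments cover every summary length, at the cost of a factor polynomial in $v$.

\begin{theorem}\label{thm:all}
For all $1\le j<v$ and $n\ge1$,
\[
c\min\left\{1,\sqrt{\frac{\Phi}{n\sqrt v}}\right\}\le R_n(v,j)\le7\sqrt{\frac{v\Phi}{n}},
\]
and the empirical summarizer achieves the upper bound.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:all}.

\section{Conclusion}

The two criteria call for different summarizers. Adding one to every count is exactly optimal for the uniform average, while the raw counts achieve the minimax order and can need exponentially fewer reports. For $j$ near or above $v/2$, our bounds on the number of reports differ by a factor of order at most $v^{3/2}$, and the exact order is left open. Our converse also concerns the hardest weights. It would be useful to know which natural weights can be served with far fewer than $\binom vj$ reports.

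\appendices

\section{Lemmas}

The first lemma is a weighted form of the polynomial bound of~\cite{SSYZ}. It uses the standard fact that the inverse Christoffel function of a function space integrates to the dimension of that space (see, e.g.,~\cite{CD}).

\begin{lemma}\label{lem:poly}
For every $p$ and every $T\subseteq[v]$ of size $m\ge j$,
\[
\sum_xp(x)\max_{S\subseteq T}\frac1{p(\cC(x,S))}\le\binom m{\le j}.
\]
\end{lemma}
\begin{IEEEproof}
The multilinear polynomials of degree at most $j$ in the coordinates of $T$ span a subspace of $L^2(p)$ of dimension at most $\binom m{\le j}$. Let $(\phi_i)$ be an orthonormal basis of it. For $S\subseteq T$ the indicator $f$ of $\cC(x,S)$ lies in this subspace. If $p(x)>0$, Cauchy--Schwarz gives
\[
1=f(x)^2\le\|f\|^2\sum_i\phi_i(x)^2=p(\cC(x,S))\sum_i\phi_i(x)^2 .
\]
So the maximum is at most $\sum_i\phi_i(x)^2$, whose mean under $p$ is the dimension.
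\end{IEEEproof}

For $p(x)>0$, list the probabilities of the $M$ cells $\cC(x,S)$ as $w_1(x)\le\dots\le w_M(x)$, and define
\[
\Gamma(x)=\sum_{k=1}^M\frac1{k\,w_k(x)}.
\]

\begin{lemma}\label{lem:gamma}
For every $p$ and $X\sim p$, we have $\E\Gamma(X)\le v\Phi$. If $v\ge(2+\epsilon)j$ with $0<\epsilon\le1$, then also $\E\Gamma(X)\le90\kappa/\epsilon^2$.
\end{lemma}
\begin{IEEEproof}
Since $M\le2^{v-1}$, we have $\Gamma\le(1+\ln M)/w_1\le v/w_1$. Lemma~\ref{lem:poly} with $T=[v]$ gives the first claim.

For the second, set $m=2j+\lfloor\epsilon j/2\rfloor$ and $\theta=m/v$. Then
\begin{equation}\label{eq:theta}
\theta\le\frac{5j}{2v},\qquad 1-\theta\ge\frac\epsilon6,\qquad \binom m{\le j}\le\frac3\epsilon\binom mj .
\end{equation}
The last bound is a geometric sum, since $\binom m{i-1}/\binom mi\le j/(m-j+1)\le(1+\epsilon/2)^{-1}$ for $1\le i\le j$.

Let $T$ be a uniformly random $m$-subset of $[v]$. Let $\beta_k$ be the minimum, over families of $k$ distinct $j$-sets, of the probability that $T$ contains a member of the family. Then $\beta_k$ is nondecreasing and $\beta_1=\binom mj/M$. Taking the family that indexes the $k$ least probable cells of $x$ gives
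\[
\frac{\beta_k}{w_k(x)}\le\E_T\max_{S\subseteq T}\frac1{p(\cC(x,S))}.
\]
Averaging over $x$ and using Lemma~\ref{lem:poly} and~\eqref{eq:theta},
\begin{equation}\label{eq:wk}
\E\frac1{w_k(X)}\le\frac{3M}\epsilon\cdot\frac{\beta_1}{\beta_k}.
\end{equation}

The Kruskal--Katona theorem~\cite{Kru,Kat}, in its form for upper shadows, states the following. Among families of $k$ distinct $j$-subsets of $[v]$, the number of $m$-subsets containing a member is minimized by the first $k$ sets in lexicographic order. Here $A$ precedes $B$ if $\min(A\triangle B)\in A$.

For $0\le i\le j$ let $k_i=\binom{v-j+i}{i}$, so that $k_j=M$. The first $k_i$ sets in this order are those containing $[j-i]$. Hence
\begin{equation}\label{eq:coarse}
\frac{\beta_1}{\beta_{k_i}}=\prod_{l=j-i}^{j-1}\frac{m-l}{v-l}\le\theta^i .
\end{equation}
For $k\le k_1$, the first $k$ sets consist of $[j-1]$ and one of $k$ further elements. Put $\rho=(m-j+1)/(v-j+1)=\beta_1/\beta_{k_1}$. Given $T\supseteq[j-1]$, the probability that $T$ misses all $k$ elements is at most $(1-\rho)^k\le1/(1+k\rho)$. Thus $\beta_k\ge\beta_1k/(1+k\rho)$, and
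\begin{equation}\label{eq:fine}
\frac{\beta_1}{\beta_k}\le\frac1k+\theta\qquad(k\le k_1).
\end{equation}
Use~\eqref{eq:fine} for $k\le k_1$ and~\eqref{eq:coarse} for $k_i<k\le k_{i+1}$. Since $k_1\le v$ and $k_{i+1}/k_i\le v$,
\[
\sum_{k=1}^M\frac{\beta_1}{k\beta_k}
\le\frac{\pi^2}6+\theta(1+\ln v)+\sum_{i\ge1}\theta^i\ln v
\le3+\frac{2\theta\ln v}{1-\theta}
\le\frac{30}\epsilon\Big(1+\frac jv\ln v\Big).
\]
Combining this with~\eqref{eq:wk} and $Mj/v\le\binom v{j-1}$ completes the proof.
\end{IEEEproof}

The last lemma is the usual step in Assouad's method.

\begin{lemma}\label{lem:sign}
Let $\sigma$ be a vector of independent uniform signs. Given $\sigma$, let $H$ consist of $n-1$ independent draws from $p_\sigma$. Suppose that $0<\eta\le1/2$ and
\[
D(p_\sigma\|p_{\sigma'})\le\omega\eta\ln\frac{1+\eta}{1-\eta}
\]
whenever $\sigma$ and $\sigma'$ differ in one sign. Put $\tau=\eta\sqrt{3n\omega/2}$. Then for each $l$ we have $\E\big|\E[\sigma_l\mid H]\big|\le\tau$, and any guess of $\sigma_l$ from $H$ is wrong with probability at least $(1-\tau)/2$.
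\end{lemma}
\begin{IEEEproof}
The quantity $\E|\E[\sigma_l\mid H]|$ equals the variational distance $V$ between the laws of $H$ given $\sigma_l=1$ and given $\sigma_l=-1$. The best guess errs with probability $(1-V)/2$. The assumed divergence is at most $3\omega\eta^2$. So for fixed values of the other signs, Pinsker's inequality bounds the distance by $\tau$. Convexity gives $V\le\tau$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}

\begin{IEEEproof}
\emph{The identity.} Under the uniform prior, the Dirichlet integral gives
\[
\Pr(X^n=x^n)=\frac{(K-1)!\prod_zt(z)!}{(n+K-1)!}=\frac1{|\mathcal T_t||\mathcal P_n|},
\]
and the posterior of $P$ is Dirichlet with parameters $t+1$. It can be represented as $P(z)=G(z)/G(\cX)$, with independent unit-scale gamma variables $G(z)$ of shapes $t(z)+1$. For $z$ in a cell $\cC$, the ratio $P(z)/P(\cC)=G(z)/G(\cC)$ is a beta variable with mean $(t(z)+1)/(t+1)(\cC)$. Therefore
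\[
\E[L_P(x(1),S)\mid X^n=x^n]=L_{t+1}(x(1),S).
\]
Minimizing separately for each $x^n$ proves that the add-one summarizer is optimal, and gives the first form of~\eqref{eq:exact}. The second follows because a fraction $t(x)/n$ of $\mathcal T_t$ begins with $x$.

\emph{The rate.} Regret is nonnegative, so $\bar\ell_n\ge\bar\ell_\infty$. Since $\Phi\ge2^j$, we have $K\le2^{v-j}\Phi$. The upper bound in~\eqref{eq:rate} is thus trivial for $n<K$, and we assume $n\ge K$.

Couple a count vector to the uniform $P$ by setting $t(z)=\lfloor nP(z)\rfloor$, and let $k=t(\cX)$. Then $n-K<k\le n$. The distributions that give a particular $t$ form the set
\[
\{(t+f)/n:\ f\in[0,1)^{\cX},\ f(\cX)=n-k\}.
\]
For fixed $k$ these sets are translates of each other, so $t$ is uniform on $\mathcal P_k$ given $k$. A summarizer may ignore part of its history, so $\bar\ell_n\le\bar\ell_k$. Now~\eqref{eq:exact} gives
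\[
\bar\ell_n\le\E\sum_x\frac{t(x)}kF_{t+1}(x)\le\frac Kn+\E\sum_xP(x)F_{t+1}(x),
\]
where we used $0\le F_{t+1}\le1$, $t(x)/n\le P(x)$, and $\sum_xt(x)(1/k-1/n)\le K/n$. Next, $nP\le t+1\le nP+1$ implies
\[
L_{t+1}(x,S)\le L_P(x,S)+\frac{2^{v-j}}{nP(\cC(x,S))}.
\]
Apply this to an $S$ attaining $F_P(x)$, and use Lemma~\ref{lem:poly} with $T=[v]$. The result is $\bar\ell_n\le\bar\ell_\infty+(K+2^{v-j}\Phi)/n$, which implies~\eqref{eq:rate}.

\emph{Sharpness.} For the identification weights, $L_p(x,S)=1-p(x)/p(\cC(x,S))$. Fix $x$ and distinct sets $S_1,S_2$, with cells $\cC_1,\cC_2$. Every other cell $\cC(x,S)$ has a point outside $\cC_1\cup\cC_2$, obtained by flipping all entries of $x$ outside $S$.

Let $p_0$ be proportional to $1$ on $\cC_1\cup\cC_2$ and to $2$ elsewhere. All cells have the same size, so $p_0(\cC_1)=p_0(\cC_2)$ and every other cell of $x$ is strictly more probable. Choose an open ball $\mathcal O$ about $p_0$ in the simplex on which every other cell of $x$ remains more probable than both, and on which $\min_zp(z)\ge1/(4K)$.

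Pick $z_1\in\cC_1\setminus\cC_2$ and $z_2\in\cC_2\setminus\cC_1$. Put $\eta=(16Kn)^{-1/2}$, and obtain $p'$ from $p$ by moving mass $\eta$ from $z_2$ to $z_1$. Let
\[
\mathcal A=\{p\in\mathcal O:\ p'\in\mathcal O,\ \eta/2\le p(\cC_2)-p(\cC_1)\le3\eta/2\}.
\]
The linear function $p(\cC_2)-p(\cC_1)$ is nonconstant and vanishes at $p_0$. For large $n$, the uniform measure of $\mathcal A$ is therefore at least $\gamma\eta$, with $\gamma>0$ independent of $n$.

Let $p\in\mathcal A$ and let the current report be $x$. Under $p$, any choice other than $S_1$ has excess loss at least $p(x)\eta/2\ge\eta/(8K)$. Under $p'$ the same holds for any choice other than $S_2$. Also,
\[
D(p'\|p)\le\sum_z\frac{(p'(z)-p(z))^2}{p(z)}\le8K\eta^2 ,
\]
so by Pinsker's inequality the two laws of the history are within variational distance $1/2$. The two probabilities of a wrong choice thus sum to at least $1/2$. As $x$ has probability at least $1/(4K)$, the regrets at $p$ and $p'$ sum to at least $\eta/(64K^2)$. The translation $p\mapsto p'$ preserves measure and maps $\mathcal A$ to a disjoint set. Integrating gives $\bar\ell_n-\bar\ell_\infty\ge\gamma\eta^2/(64K^2)$, a positive multiple of $1/n$.
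\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:fail}}\label{app:fail}

\begin{IEEEproof}
Let $p$ be uniform on the reports $x=\emptyset$ and $z=\{1\}$. Put $S_0=\{2,\dots,j+1\}$ and $\cW=\cC(x,S_0)\setminus\{z\}$. Let $u(x,\cW)=1$ be the only nonzero weight. Then $L_p(x,S_0)=1/2$, while $L_p(x,S)=0$ whenever $1\in S$.

Suppose the current report is $x$, and write $q=2^{v-j}\ge8n$. By~\eqref{eq:old}, each of the two summarizers maximizes
\[
\frac{(t+1)(\cW\cap\cC(x,S))}{(t+1)(\cC(x,S))+\iota},
\]
with $\iota=0$ or $\iota=1$. At $S_0$ the ratio is at least $q/(q+n+1)\ge4/5$, since $t(x)\ge1$. For $S\ne S_0$, at most half of the cell lies in $\cW$, so the ratio is at most $(q/2+n)/q\le5/8$. Both summarizers select $S_0$, and their regret is $p(x)/2=1/4$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The upper bound}

We show that for all $1\le j<v$ the empirical summarizer $s$ satisfies
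\begin{equation}\label{eq:upper}
\ell_p(s)-\ell_p^*\le2\sqrt{10\,\E\Gamma(X)/n}.
\end{equation}
Part (a) then follows from Lemma~\ref{lem:gamma}.

Condition on $X(1)=x$. Fix $S$, and write $w=p(\cC(x,S))$ and $L=L_p(x,S)$. The number $N$ of history reports in the cell is binomial with parameters $n-1$ and $w$. Given $N$, their values of $d(x,\cdot)$ are independent variables $U_1,\dots,U_N\in[0,1]$ with mean $L$. Since $d(x,x)=0$,
\[
(N+1)(L_t(x,S)-L)=\sum_{i=1}^N(U_i-L)-L .
\]
Hoeffding's lemma~\cite{Hoe} states that $\E e^{\lambda(U_i-L)}\le e^{\lambda^2/8}$ for real $\lambda$. For $0<\xi\le1$, Markov's inequality with $\lambda=\pm\xi$ gives
\[
\Pr(|L_t(x,S)-L|\ge\xi\mid N)\le2e^{\xi-(N+1)\xi^2+N\xi^2/8}\le6(1-\xi^2/2)^{N+1},
\]
where we used $2e\le6$ and $e^{-7y/8}\le1-y/2$ on $[0,1]$. Averaging over $N$,
\begin{equation}\label{eq:tail}
\Pr(|L_t(x,S)-L|\ge\xi)\le6(1-\xi^2/2)(1-w\xi^2/2)^{n-1}\le6e^{-nw\xi^2/2}.
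\end{equation}
The final bound also holds for $\xi>1$, when the probability is zero.

Let $\Delta=\max_S|L_t(x,S)-L_p(x,S)|$. The first $k$ terms of $\Gamma(x)$ show that $w_k(x)\Gamma(x)\ge\ln(k+1)$. By~\eqref{eq:tail} and a union bound,
\[
\Pr\left(\frac{n\Delta^2}{2\Gamma(x)}\ge y\right)\le6\sum_{k\ge1}(k+1)^{-y}.
\]
Bounding the probability by one for $y\le3$ and integrating,
\[
\E\frac{n\Delta^2}{2\Gamma(x)}\le3+\frac6{\ln2}\sum_{k\ge1}(k+1)^{-3}<5 .
\]
Thus $\E\Delta\le\sqrt{10\Gamma(x)/n}$. A minimizer of $L_t(x,\cdot)$ has loss at most $F_p(x)+2\Delta$. Averaging over $x$ and applying Jensen's inequality proves~\eqref{eq:upper}.

\subsection{The first term of the lower bound}\label{app:first}

Both lower bounds use a family $p_\sigma$ indexed by uniformly random signs. Given $\sigma$, the history $H$ is independent of the current report, so the regret is
\begin{equation}\label{eq:decomp}
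\sum_xp_\sigma(x)\,\E\big[L_{p_\sigma}(x,\hat S(x,H))-F_{p_\sigma}(x)\,\big|\,\sigma\big].
\end{equation}
Every term is nonnegative. We may therefore discard some reports, replace $p_\sigma(x)$ by a lower bound that does not depend on $\sigma$, and then average over $\sigma$.

The first construction uses the identification weights. It has a parameter $f$ that is needed only for Theorem~\ref{thm:all}. Let $a,f,g\ge0$ and $h\ge1$ be integers such that
\begin{equation}\label{eq:params}
j=f+a+1,\qquad v=f+g+2h,\qquad\text{and either }a=0\text{ or }g\ge2a+2 .
\end{equation}
We claim that
\begin{equation}\label{eq:first}
R_n(v,j)\ge\frac1{36}\min\{1,\sqrt{N/n}\},\qquad\text{where } N=2^fh\binom ga .
\end{equation}

Partition $[v]$ into a set $E$ of size $f$, a set $G$ of size $g$, and $h$ pairs $\{b_l,b_l'\}$. Call a report \emph{heavy} if it has the form $x=B\cup A\cup\{b_l,b_l'\}$ with $B\subseteq E$, $A\subseteq G$ and $|A|=a$. There are $N$ heavy reports. Give each one a sign $\sigma_x$, and set
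\[
p_\sigma(x)=\frac1{2N},\qquad
p_\sigma(x\setminus\{b_l'\})=\frac{1+\eta\sigma_x}{4N},\qquad
p_\sigma(x\setminus\{b_l\})=\frac{1-\eta\sigma_x}{4N},
\]
where $\eta=\frac12\min\{1,\sqrt{N/n}\}$. These $3N$ reports are distinct and their masses sum to one.

For such an $x$, the sets $E\cup A\cup\{b_l\}$ and $E\cup A\cup\{b_l'\}$ give cells of probabilities $(3+\eta\sigma_x)/(4N)$ and $(3-\eta\sigma_x)/(4N)$, respectively. Every other $S$ gives a cell of probability at least $1/N$, as the following cases show.
\begin{itemize}
\item If $S\not\supseteq E$, flipping an entry in $E\setminus S$ gives a second heavy report in the cell.
\item If $S\supseteq E$ and $S\not\supseteq A$, then $a\ge1$ and $|(S\cap G)\cup A|\le2a+1<g$. Exchanging an element of $A\setminus S$ for one of $G\setminus(S\cup A)$ gives a second heavy report in the cell.
\item Otherwise $S=E\cup A\cup\{i\}$ with $i\notin\{b_l,b_l'\}$. The cell then contains $x$, $x\setminus\{b_l\}$ and $x\setminus\{b_l'\}$.
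\end{itemize}
So the optimal choice is unique and determines $\sigma_x$. Any other choice has excess loss at least
\[
\frac2{3-\eta}-\frac2{3+\eta}\ge\frac{4\eta}9 .
\]
Lemma~\ref{lem:sign} applies with $\omega=1/(2N)$ and gives $\tau<1/2$. Any summarizer therefore misses the optimal choice with probability at least $1/4$. The heavy reports have total mass $1/2$, so the average of~\eqref{eq:decomp} is at least $\eta/18$. This proves~\eqref{eq:first}.

Now let $v\ge2j+2$, and take $f=0$ and $a=j-1$. If $v<8j$, take $h=1$. Then $g=v-2\ge2a+2$ and
\[
N=\binom{v-2}{j-1}=M\frac{j(v-j)}{v(v-1)}\ge\frac M{16}.
\]
If $v\ge8j$, take $h=\lfloor v/(4j)\rfloor\ge v/(8j)$. Then $g\ge v/2\ge2a+2$. A random $(j-1)$-set meets the $2h$ paired coordinates with probability at most $2h(j-1)/v\le1/2$. Hence $\binom g{j-1}\ge\frac12\binom v{j-1}\ge Mj/(2v)$, and again $N\ge M/16$. In both cases,
\begin{equation}\label{eq:M}
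R_n(v,j)\ge\frac1{144}\min\{1,\sqrt{M/n}\}.
\end{equation}

\subsection{The second term of the lower bound}

Let $v\ge2j+2$. We show that when $v$ exceeds an absolute constant $v_0$,
\begin{equation}\label{eq:second}
R_n(v,j)\ge c\min\left\{1,\sqrt{\tbinom v{j-1}(\ln v)/n}\right\}.
\end{equation}
With~\eqref{eq:M}, this proves part (b) for $v>v_0$. For $v\le v_0$ we have $\kappa\le(1+\ln v_0)M$, so~\eqref{eq:M} suffices.

\emph{The weights.} Put $G=[v-2]$, $a=j-1$, $N=\binom{v-2}a$ and $r=\lfloor\frac14\log_2v\rfloor$. Write a report as $(A,b)$ with $A\subseteq G$ and $b\in\{0,1\}^2$, and let $\chi(b)=(-1)^{b_1+b_2}$. The report $x=(A,b)$ puts weight one on the single set
\[
\cW_x=\{(Z,b'):\ Z\supseteq A,\ \chi(b')=\chi(b)\}.
\]

\emph{A family of sets.} Draw $J=r2^a$ independent uniform subsets $Z_1,\dots,Z_J$ of $G$. For an $a$-set $A\subseteq G$, define
\[
I_A=\{l:Z_l\supseteq A\},\qquad I_{A,i}=\{l\in I_A: i\notin Z_l\}\quad(i\in G\setminus A).
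\]
Call $A$ \emph{good} if $r/2\le|I_A|\le2r$ and every subset of $I_A$ equals $I_{A,i}$ for some $i\in G\setminus A$.

The size $|I_A|$ is binomial with mean $r$, so by Chebyshev's inequality the first condition fails with probability at most $4/r$. Given $I_A$, the sets $I_{A,i}$ are $v-j-1\ge v/2$ independent uniform subsets of $I_A$. If $|I_A|\le2r$, then $I_A$ has at most $\sqrt v$ subsets, and the second condition fails with probability at most $\sqrt v\,e^{-\sqrt v/2}$. For large $v_0$ these two bounds sum to at most $1/2$. We can therefore fix $Z_1,\dots,Z_J$ so that at least $N/2$ sets are good.

\emph{The distributions.} Put $\mu=1/(N+2^a)$. Since $v-2\ge2a$, we have $2^a\le N$, so $1/(2N)\le\mu\le1/N$. Let
\[
\eta=\frac1{60}\min\{1,\sqrt{rN/n}\}.
\]
For $\sigma\in\{\pm1\}^J$, the distribution $p_\sigma$ assigns
\begin{itemize}
\item mass $\mu/4$ to $(A,b)$, for every $a$-set $A\subseteq G$ and every $b$;
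\item mass $\frac{\mu}{4r}(1+\eta\sigma_l\chi(b))$ to $(Z_l,b)$, for every $l$ and every $b$.
\end{itemize}
Masses are added when reports coincide, and the total is $\mu(N+J/r)=1$. Merging masses cannot increase relative entropy, so Lemma~\ref{lem:sign} applies with $\omega=\mu/r$. It gives $\tau\le\sqrt{3/2}/60<1/48$.

\emph{The value of each summary.} Fix $x=(A,b)$ with $A$ good. Call $1-L_{p_\sigma}(x,S)=p_\sigma(\cW_x\mid\cC(x,S))$ the \emph{gain} of $S$. There are three cases.

If $S=A\cup\{i\}$ with $i\in G\setminus A$, put $I=I_{A,i}$. The cell has mass $\mu(1+|I|/r)$, and its intersection with $\cW_x$ has mass $\frac\mu2+\frac\mu{2r}\sum_{l\in I}(1+\eta\sigma_l\chi(b))$. The gain is
\begin{equation}\label{eq:gain}
\frac12+\frac{\eta\,\chi(b)\sum_{l\in I}\sigma_l}{2(r+|I|)}.
\end{equation}

If $S=A\cup\{i\}$ with $i\in\{v-1,v\}$, one value of $b'$ of each parity remains in the cell. Both masses are half of the expressions above with $I=I_A$. So~\eqref{eq:gain} holds with $I=I_A$.

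If $S\not\supseteq A$, let $k=|A\setminus S|$. Then $1\le k<j\le v-j-2\le|G\setminus S|$. The number of $a$-sets $A'\subseteq G$ with $A'\cap S=A\cap S$ is $\binom{|G\setminus S|}k\ge v-j-2$. Each $(A',b)$ lies in the cell, which thus has mass at least $(v-j-2)\mu/4$. Meanwhile $p_\sigma(\cW_x)\le\mu(1+|I_A|/r)\le3\mu$. For every $\sigma$ the gain is at most $12/(v-j-2)$, and this is at most $1/2$ once $v\ge50$.

\emph{Comparison.} Since $A$ is good, a summarizer that knows $\sigma$ can choose $i$ so that $I_{A,i}=\{l\in I_A:\sigma_l=\chi(b)\}$. This set has size at most $2r$ and expected size at least $r/4$. By~\eqref{eq:gain}, the best gain has mean at least
\[
\frac12+\frac{\eta}{6r}\cdot\frac r4=\frac12+\frac\eta{24}.
\]
In contrast, the three cases show that for every $S$ the conditional mean of the gain given $H$ is at most
\[
\frac12+\frac\eta{2r}\sum_{l\in I_A}\big|\E[\sigma_l\mid H]\big| .
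\]
By Lemma~\ref{lem:sign}, a choice based on $x$ and $H$ has mean gain at most $\frac12+\eta\tau\le\frac12+\frac\eta{48}$.

The mean excess loss at $x$ is thus at least $\eta/48$. There are at least $2N$ such reports $x$, and each has $p_\sigma(x)\ge\mu/4\ge1/(8N)$ for every $\sigma$. The average of~\eqref{eq:decomp} is therefore at least $\eta/192$. Finally, $r\ge c\ln v$ and
\[
N=\binom v{j-1}\frac{(v-j+1)(v-j)}{v(v-1)}\ge\frac14\binom v{j-1}.
\]
This proves~\eqref{eq:second}, and with it the theorem.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\begin{IEEEproof}
The upper bound follows from~\eqref{eq:upper} and the first claim of Lemma~\ref{lem:gamma}.

For the lower bound, suppose first that $v\ge2j+2$. Each ratio $\binom v{j-i}/\binom vj$ is nondecreasing in $j$, and hence so is $\Phi/M$. Therefore $\Phi/M\le2^v/\binom v{\lfloor v/2\rfloor}\le\sqrt v/c$, and~\eqref{eq:M} gives the claim.

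If $v\le2j+1$, take
\[
h=1,\qquad a=\max\{0,v-j-3\},\qquad f=j-1-a,\qquad g=v-j+a-1 .
\]
These are nonnegative and satisfy~\eqref{eq:params}, because either $g=2a+2$, or $a=0$ and $g\le1$. In both cases $\binom ga\ge c\,2^g/\sqrt v$. Since $f+g=v-2$, we get $N\ge c\,2^v/\sqrt v\ge c\,\Phi/\sqrt v$, and~\eqref{eq:first} gives the claim.
\end{IEEEproof}

\end{document}
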